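\documentclass[11pt,a4paper,english]{article}

\usepackage{babel,amsmath,amsfonts,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\def\bs{\boldsymbol}
\def\hat{\widehat}

\title{Limits to Accelerating Isotonic Distributional\\ Regression for Partial Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For a totally ordered covariate, isotonic distributional regression can be updated from one threshold to the next in polylogarithmic time. We show that partial orders behave differently, already for $n$ unweighted observations in $\R^4$. The estimator can take $n^{4/3-o(1)}$ different values and have $n^{3/2-o(1)}$ different pools, and no partial order allows larger exponents. Even one estimated distribution function can require $n^{3/2-o(1)}$ averaging operations. Moreover, any polynomial improvement on the time $n^{2+o(1)}$ for refitting at each threshold, or on the time $n^{1+o(1)}/\varepsilon$ for accuracy $\varepsilon$, gives a polynomial improvement on exhaustive search for cliques. All lower bounds come from one construction, in which a single sample simulates a long sequence of isotonic regressions on induced subgraphs of a given graph.

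\paragraph{Keywords:}
Computational complexity, Farey fractions, monotone regression, partial order, sequential computation

\paragraph{AMS subject classifications:}
62G08, 62-08, 68Q17, 06A07
\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider observations $(X_1,Y_1),\ldots,(X_n,Y_n)$ with real responses and covariates in a partially ordered set $(\mathcal X,\preceq)$. Write $x_1,\ldots,x_m$ for the distinct covariate values and $w_1,\ldots,w_m$ for their multiplicities. For $\bs z\in\R^m$, the antitonic regression $A(\bs z)$ minimizes $\sum_j w_j(z_j-f_j)^2$ subject to $f_i\ge f_j$ whenever $x_i\preceq x_j$. Isotonic distributional regression (IDR) is the estimator
\[
 \hat{\bs F}(y) \ := \ A(\bs z(y)), \qquad
 z_j(y) \ := \ w_j^{-1}\#\{i: X_i=x_j,\ Y_i\le y\},
\]
of a stochastically ordered family of conditional distribution functions, see \citet{MD20} and \citet{HZG21}. Throughout, $\R^d$ carries the componentwise order.

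As the threshold $y$ increases, the observations enter $\bs z(y)$ one by one, so it seems wasteful to solve $n$ separate least squares problems. For total orders, \citet{HMD22} exploit this with their abridged pool-adjacent-violators algorithm (PAVA). Dynamic convex hulls \citep{OvL81}, as adapted by \citet{Tatti22}, even reduce the worst-case cost per observation to $O(\log^2 n)$. The computational burden of IDR is heaviest for partial orders, however, where \citet{HZG21} resort to aggregating fits on subsamples. \citet{HMD22} prove their key lemma for arbitrary orders and leave open whether it can accelerate IDR in that setting, for instance together with the algorithm of \citet{LR14}. We establish three limits to any such acceleration.

The first concerns the size of the estimator. A \emph{pool} at threshold $y$ is a connected component of a level set of $\hat{\bs F}(y)$, where two indices are adjacent if their covariates are comparable. For a total order, the pools are the final blocks of the PAVA. A set which is a pool at several thresholds is counted once.

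\begin{Theorem}
\label{thm:size}
For any partial order and any sample of size $n$, there are $O(n^{4/3})$ different values $\hat F_j(y)$ and $O(n^{3/2}\log n)$ different pools. There are samples of size $n$ in $\R^4$ with $n^{4/3-o(1)}$ different values, and samples with $n^{3/2-o(1)}$ different pools.
\end{Theorem}

Thus a method which maintains a list of pools may have to create $n^{1/2-o(1)}$ new ones per observation. The values in $(0,1)$ are the levels at which the estimated quantile curves change, so $4/3$ is also the exponent for the number of breakpoints of the isotonic quantile process. At a single threshold, the maximal number of values is of order $n^{2/3}$, see \citet{DDHPZ23} and, for the sharp constant, \citet{RBRS26}.

One might hope to avoid this growth by asking for only one distribution function $\hat F_j$, which has at most $n$ jumps. The basic operation of the PAVA is to average over the union of two sets whose weights and means are known. Accordingly, a \emph{pooling scheme} is a sequence of subsets of $\{1,\ldots,m\}$, each of which is a singleton or the union of two earlier ones. Its cost is the number of unions. It \emph{computes} $\hat F_j$ if for every $y$ it includes a set which contains the pool of $j$ and is contained in the level set of $j$. The scheme may be chosen with full knowledge of the solution, and its sets may be reused at all thresholds free of charge. For a total order, dyadic intervals give a scheme of cost $O(n\log n)$.

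\begin{Theorem}
\label{thm:pooling}
There are samples of size $n$ in $\R^4$ and indices $j$ such that every pooling scheme which computes $\hat F_j$ has cost at least $n^{3/2-o(1)}$.
\end{Theorem}

The third result concerns the running time of arbitrary algorithms, on a random access machine with words of logarithmic length. An \emph{$\varepsilon$-representation} is a data structure which returns any requested $\hat F_j(y)$ with error at most $\varepsilon$ in time $n^{o(1)}$. In fixed dimension, known techniques give the exact IDR in time $n^{2+o(1)}$ by treating each threshold separately. They give an $\varepsilon$-representation in time $n^{1+o(1)}/\varepsilon$ by treating $\lceil1/\varepsilon\rceil$ quantile levels separately, see Lemma~\ref{lem:time}.

\begin{Theorem}
\label{thm:time}
Let $\gamma,\delta\in(0,1]$, and consider samples in $\R^4$.
\begin{description}
\item[(a)] An algorithm which computes one prescribed function $\hat F_j$ exactly in time $O(n^{2-\delta})$ yields, for each multiple $k$ of $4$, an algorithm which detects $k$-cliques in graphs with $N$ vertices in time $N^{(1-\delta/2)(k+4)+o(1)}$.
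\item[(b)] An algorithm which computes an $\varepsilon$-representation for $\varepsilon=n^{-\gamma}$ in time $O(n^{1-\delta}/\varepsilon)$ yields, for some $k$, an algorithm which detects $k$-cliques in time $O(N^{k-1})$.
\end{description}
Both reductions call the given algorithm once and otherwise use only enumeration and elementary arithmetic.
\end{Theorem}

Exhaustive search for $k$-cliques takes time $O(N^k)$. The combinatorial $k$-clique hypothesis asserts that this exponent cannot be lowered without fast matrix multiplication or similar algebraic techniques, see \citet{JX22}. Under this hypothesis, and for methods without such techniques, refitting from scratch at every threshold is optimal up to a factor $n^{o(1)}$. The restriction on the methods is informal but necessary. Algebraic algorithms do beat exhaustive search \citep{NP85}, and several hypotheses about unrestricted algorithms have recently been refuted \citep{AVW26,Fischer26}. Theorems~\ref{thm:size} and~\ref{thm:pooling} rest on no hypothesis.

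The closest earlier lower bounds known to us concern dynamic graph problems. \citet{Dahlgaard16} gives reductions to incremental maximum flow, and the one which reaches linear time per update in sparse graphs uses polynomially large capacities. \citet{PVW20} and \citet{JX22} encode the search for a clique as a sequence of queries, and we borrow that idea. The difficulty with IDR is that a capacity $c$ costs $c$ observations, and that each observation changes its indicator only once. We overcome this with a recursive construction based on Farey neighbors. It keeps about $\sqrt n$ groups of observations so close to a tie that a few updates rearrange all of them, and it does so about $n$ times in a row.

Section~\ref{sec:facts} contains the upper bounds and a way to realize flow networks as samples in $\R^4$. The simulation theorem is proved in Section~\ref{sec:simulation}, and the lower bounds are derived from it in Section~\ref{sec:application}.

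\section{Some facts about level sets, pools and networks}
\label{sec:facts}

A set $L\subset\{1,\ldots,m\}$ is a lower set if it contains, along with any $j$, all $i$ with $x_i\preceq x_j$. Upper sets are the complements of lower sets. We write $w_S=\sum_{j\in S}w_j$ and $M_S(\bs z)=w_S^{-1}\sum_{j\in S}w_jz_j$, as well as $[\bs f=\xi]=\{j:f_j=\xi\}$, and similarly for inequalities. The following two facts are classical, see \citet{RWD88} or \citet[Section~2]{HMD22}.

\paragraph{Fact~1.}
Let $\xi$ be a value of $\bs f=A(\bs z)$. For lower sets $L$ and upper sets $U$ which meet $[\bs f=\xi]$,
\[
 M_{L\cap[\bs f=\xi]}(\bs z) \ \le \ \xi \ = \ M_{[\bs f=\xi]}(\bs z) \ \le \ M_{U\cap[\bs f=\xi]}(\bs z).
\]
These conditions characterize $A(\bs z)$ among all antitonic vectors.

\paragraph{Fact~2.}
If $\bs z\le\bs{\tilde z}$ componentwise, then $A(\bs z)\le A(\bs{\tilde z})$.

\medskip
For a level $\alpha\in\R$, define the \emph{gain} of a lower set as $G_\alpha(L):=\sum_{j\in L}w_j(z_j-\alpha)$. Fact~1 gives $G_\alpha(L)\le\sum_{j\in L}w_j(f_j-\alpha)$, with equality if $L$ is a union of level sets. This yields another well-known description, see also \citet{JMZ22}.

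\paragraph{Fact~3.}
The lower set $[\bs f>\alpha]$ maximizes $G_\alpha$, and every maximizer $L$ satisfies $[\bs f>\alpha]\subset L\subset[\bs f\ge\alpha]$.

\medskip
We begin with the upper bounds in Theorem~\ref{thm:size}. The first one uses the same count of fractions as the single-threshold bounds cited above.

\begin{Lemma}
\label{lem:size}
For any partial order, IDR has $O(n^{4/3})$ different values and $O(n^{3/2}\log n)$ different pools.
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:size}]
Let $\bs z^{(0)}\le\bs z^{(1)}\le\cdots$ be the different vectors $\bs z(y)$. There are at most $n+1$ of them. Put $\bs f^{(t)}=A(\bs z^{(t)})$. By Fact~1, each value is a fraction in $[0,1]$ whose reduced denominator divides the weight of its level set. There are $O(n^{4/3})$ such fractions with denominator at most $n^{2/3}$, and each $\bs f^{(t)}$ has at most $n^{1/3}$ values with a larger denominator. This proves the first bound.

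Now fix a value $\xi$ with reduced denominator $q$. Let $Z_t=[\bs f^{(t)}=\xi]$, and call the components of these sets $\xi$-pools. By Fact~2, each index belongs to $Z_t$ for an interval of times $t$. Let $s\le t$, and let $C$ be a component of $Z_s\cap Z_t$. If $i\in C$, $j\in Z_s$ and $x_i\preceq x_j$, then
\[
 \xi \ = \ f^{(s)}_j \ \le \ f^{(t)}_j \ \le \ f^{(t)}_i \ = \ \xi,
\]
so $j\in C$. Hence $C$ is the intersection of $Z_s$ with an upper set. Symmetrically, it is the intersection of $Z_t$ with a lower set. Fact~1 gives $\xi\le M_C(\bs z^{(s)})\le M_C(\bs z^{(t)})\le\xi$, so $q$ divides $w_C$.

An intersection of $\xi$-pools, with earliest time $s$ and latest time $t$, is a union of components of $Z_s\cap Z_t$. Its weight is therefore a multiple of $q$. Partition $\bigcup_tZ_t$ into classes of indices which belong to exactly the same $\xi$-pools. By inclusion and exclusion, the weight of each class is a multiple of $q$, so there are at most $n/q$ classes. All indices of a class leave the sets $Z_t$ at the same time, if they leave at all.

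Assign each $\xi$-pool to a class within it which leaves first. Suppose that $B$ and $B'$ are assigned to the same class and are pools at times $t\le t'$. That class is still contained in $Z_{t'}$, so all of $B$ is, whence $B\subset B'$. Thus the pools assigned to one class form a chain, and at most $\sqrt n/q$ of them have weight at most $\sqrt n$. Summing over $\xi$, the number of pools of weight at most $\sqrt n$ is bounded by
\[
 \sum_{q\le\sqrt n}(q+1)\,\frac nq\,\frac{\sqrt n}{q} \ = \ O(n^{3/2}\log n).
\]
Finally, each $\bs f^{(t)}$ has at most $\sqrt n$ heavier pools.
\end{proof}

The next lemma combines known techniques and serves as the benchmark for Theorem~\ref{thm:time}.

\begin{Lemma}
\label{lem:time}
For samples in $\R^d$ with fixed $d$, IDR can be computed exactly in time $n^{2+o(1)}$. For $1/n\le\varepsilon\le1$, an $\varepsilon$-representation can be computed in time $n^{1+o(1)}/\varepsilon$.
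\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:time}]
The order on $k\ge2$ points of $\R^d$ is represented by reachability in a directed graph of size $O(k\log^dk)$, which can be built in near-linear time \citep{Stout15}. Give its auxiliary vertices gain zero. The smallest lower set of maximal gain is then obtained from one maximum flow \citep{Picard76}. If $k\le n$ and $\alpha\in[0,1]$ has denominator $n^{O(1)}$, this takes time $kn^{o(1)}$, because maximum flows with $e$ arcs and integer capacities up to $c\ge2$ can be found in time $e^{1+o(1)}\log^{O(1)}c$ \citep{CKLPPS22,Brand23}.

Now consider an increasing sequence of $n^{O(1)}$ sets of the form $[\hat{\bs F}(y)>\alpha]$. We use bisection, as in \citet{HQ03}: compute the middle set by Fact~3, and continue recursively inside it and inside its complement, skipping empty subproblems. The subproblems at any one depth are disjoint. Hence in time $n^{1+o(1)}$ we find, for every $j$, the first set which contains $j$.

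For fixed $y$, apply this to the levels $\alpha=i/(2n^2)$ in decreasing order. That identifies each $\hat F_j(y)$, a fraction with denominator at most $n$. For the second claim, fix a level $\alpha=i/\lceil1/\varepsilon\rceil$ and let $y$ run through the responses. After doing so for all $i$, a binary search over $i$ locates any $\hat F_j(y)$ within $\varepsilon$.
\end{proof}

\paragraph{Networks.}
A \emph{network} is a finite directed graph whose nodes have colors $0$ and $1$, such that every arc joins different colors and no two arcs have the same pair of ends. Each node $u$ has an integer \emph{size} $s_u\ge1$ and integer \emph{counts}
\begin{equation}
\label{eq:counts}
 -2s_u \ \le \ c_u(1) \ \le \ \cdots \ \le \ c_u(T) \ \le \ 2s_u .
\end{equation}
Let $\Delta\ge1$ be an integer such that the out-degree $o_u$ of each node is at most $\Delta s_u$, and put $W:=3\Delta+2$.

A network defines a sample in $\R^4$ as follows. Number the nodes $1,\ldots,\omega-1$. The $i$-th node is placed at $(i,\omega-i,0,0)$ or at $(0,0,i,\omega-i)$, according to its color. An arc is placed at the sum of its two ends plus $(1,1,1,1)/2$. All node points have the same coordinate sum, and so have all arc points. It follows that the only comparabilities are that each arc lies above its two ends. This is the familiar embedding of the incidence order of a bipartite graph; see \citet{Trotter92} for background.

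At each arc point we put three observations with response $1$. At node $u$ we put $2Ws_u-3o_u$ observations with responses in $\{1,\ldots,T+1\}$, such that exactly
\[
 Ws_u+c_u(\tau)-3o_u
\]
of them are at most $\tau$, for $1\le\tau\le T$. This is possible by \eqref{eq:counts} and the choice of $W$. The sample size is $n=2W\sum_us_u$. We index $\hat{\bs F}$ by nodes and arcs. An arc $e$ with ends $u,u'$ is a maximal element with $z_e(\tau)=1$, so
\begin{equation}
\label{eq:arc}
 \hat F_e(\tau) \ = \ \min\bigl(\hat F_u(\tau),\hat F_{u'}(\tau)\bigr).
\end{equation}

\begin{Lemma}
\label{lem:network}
Let $\tau\in\{1,\ldots,T\}$ and $\theta\in[0,1]$. Assign a flow $\phi_e\in[0,1]$ to each arc, and define the residuals
\[
 r_u \ := \ c_u(\tau)-\theta s_u+\sum_{e\ \mathrm{into}\ u}\phi_e-\sum_{e\ \mathrm{out\ of}\ u}\phi_e .
\]
Let $S$ be a set of nodes such that
\begin{description}
\item[(C1)] no arc leaves $S$, and all arcs entering $S$ have flow zero;
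\item[(C2)] $r_u\ge0$ for $u\in S$, and $r_u\le0$ for $u\notin S$.
\end{description}
Then, with $\alpha:=(W+\theta)/(2W)$, we have $\hat F_u(\tau)\ge\alpha$ for $u\in S$ and $\hat F_u(\tau)\le\alpha$ for $u\notin S$.
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:network}]
An arc point has gain $\kappa:=3(1-\alpha)\ge1$, and node $u$ has gain $c_u(\tau)-\theta s_u-\kappa o_u$. A lower set $L$ with node set $S'$ can contain only arcs with both ends in $S'$. Therefore
\[
 G_\alpha(L) \ \le \ \sum_{u\in S'}\bigl(c_u(\tau)-\theta s_u\bigr)-\kappa\,\#\{\text{arcs leaving }S'\}
 \ \le \ \sum_{u\in S'}r_u \ \le \ \sum_{u\in S}r_u ,
\]
where we used $0\le\phi_e\le\kappa$ and (C2). By (C1), equality holds throughout if $L$ consists of $S$ and all arcs inside $S$. Now apply Fact~3.
\end{proof}

\section{A simulation theorem for the componentwise order}
\label{sec:simulation}

\subsection{General considerations}

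Let $H$ be a bipartite graph whose vertex set $V$ has a \emph{positive} class $V^+$ and a \emph{negative} class $V^-$. There are $K\ge1$ \emph{switches}, and each vertex $v$ depends on a set $\sigma(v)\subset\{1,\ldots,K\}$ of them. In each \emph{round} $\tau=1,\ldots,T$, an arbitrary set $Q_\tau$ of switches is turned off. A vertex is \emph{active} if $\sigma(v)\cap Q_\tau=\emptyset$, and $H_\tau$ is the subgraph induced by the active vertices.

Order the active vertices by $b\preceq a$ for each edge $ab$ with $a\in V^+$ and $b\in V^-$. Let $\bs h^\tau$ be the antitonic regression of the indicator of $V^+$ on this ordered set, with unit weights. For example, Fact~1 shows that $\bs h^\tau$ equals $p/(p+q)$ on any component of $H_\tau$ which is complete bipartite with $p$ positive and $q$ negative vertices. For inactive vertices we set $h^\tau_v:=0$ if $v\in V^+$, and $h^\tau_v:=1$ if $v\in V^-$.

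\begin{Theorem}
\label{thm:simulation}
There is a constant $C_0$ such that the following holds with $\rho:=\exp(C_0\sqrt{\log D})$. Suppose that all degrees in $H$ are at most $D$, that $2\le D\le|V|$, and that $T\le D^2$. Then there are a sample in $\R^4$ of size
\[
 n \ \le \ K^2|V|D\rho ,
\]
distinct indices $j(v)$, $v\in V$, and increasing linear fractional bijections $\alpha_\tau$ from $[0,1]$ onto pairwise disjoint intervals $J_\tau$, with these properties:
\begin{description}
\item[(i)] The point of $J_\tau$ nearest to $\hat F_{j(v)}(\tau)$ is $\alpha_\tau(h^\tau_v)$. In particular, $\hat F_{j(v)}(\tau)=\alpha_\tau(h^\tau_v)$ if $0<h^\tau_v<1$.
\item[(ii)] The numbers $\alpha_\tau(0),\alpha_\tau(1/2),\alpha_\tau(1)$ differ by at least $1/(KD^2\rho)$.
\item[(iii)] Let $0<h^\tau_v<1$, and let $B$ be the pool of $j(v)$ at threshold $\tau$. Then $B$ contains $j(v')$ for all neighbors $v'$ of $v$ with $h^\tau_{v'}=h^\tau_v$, and for no $v'$ in another component of $H$. Moreover, $B$ is not a pool with a different value at any of the thresholds $1,\ldots,T$.
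\item[(iv)] The sample and the maps $\alpha_\tau$ can be computed in time $O(K^2|V|D\rho)$. The covariates do not depend on $Q_1,\ldots,Q_T$.
\end{description}
\end{Theorem}

In the main case, $|V|$ is of order $D$ and $K$ is small. Then about $D^2$ observations simulate $D^2$ regressions, each with up to order $D^2$ constraints.

Here is the idea. Each vertex of $H$ is represented by a tree with about $D$ nodes whose counts never change. In each round, some branches are cut off, so that the rest of the tree has a gain of only about $1/D$ in absolute value. A few observations then suffice to switch all trees. The cutting is done by control nodes which are shared by all trees. Branches with about $\lambda$ nodes have gain about $1/\lambda$, there are about $D^2/\lambda$ of them, and they are rearranged about $\lambda^2$ times. So each scale $\lambda$ consumes about $D^2$ observations.

\paragraph{Parameters.}
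Let
\[
 \ell:=\bigl\lceil\sqrt{\log_2D}\,\bigr\rceil+\ell_0,\qquad R:=2^{\ell+1},\qquad \mu:=\max(|V|,R^\ell).
\]
Coprime pairs of integers have density $6/\pi^2>1/2$. We may thus choose the absolute constant $\ell_0\ge1$ such that $[R,2R]^2$ contains at least $R^2/2$ coprime pairs. Note that
\begin{equation}
\label{eq:parameters}
 (R-1)^\ell\ge D,\qquad (R^2/2)^\ell\ge D^2,\qquad R^\ell\le2^{O(\ell)}D,\qquad \mu\le2^{O(\ell)}|V| .
\end{equation}

\paragraph{Nested intervals.}
For each coprime pair $(p,q)\in[R,2R]^2$ there are unique integers $p',q'$ with
\[
 pq'-qp' \ = \ 1,\qquad 2R<p'\le2R+p .
\]
They satisfy $p'\le4R$ and $R\le q'\le6R$. We call $(p,q,p',q')$ a \emph{digit}. A fraction strictly between the Farey neighbors $q/p$ and $q'/p'$ has denominator at least $p+p'$. Hence $q/p$ is the only number in $[q/p,q'/p']$ with reduced denominator at most $2R$, and these intervals are pairwise disjoint. We order the digits accordingly.

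A \emph{word} is a sequence of $\ell$ digits. Given a word, define functions of $\theta$ by $\nu_0:=\theta$, $\pi_0:=1-\theta$ and
\begin{equation}
\label{eq:recursion}
 \nu_{i+1} \ := \ p\nu_i-q\pi_i,\qquad \pi_{i+1} \ := \ q'\pi_i-p'\nu_i ,
\end{equation}
where $(p,q,p',q')$ is digit number $i+1$. Let $I_i:=\{\theta:\nu_i\ge0,\ \pi_i\ge0\}$.

\begin{Lemma}
\label{lem:intervals}
The following statements hold for $0\le i\le\ell$.
\begin{description}
\item[(i)] The functions $\nu_i$ and $-\pi_i$ are affine with integer coefficients and slopes in $[1,(10R)^i]$.
\item[(ii)] The sets $[0,1]=I_0\supset\cdots\supset I_\ell$ are compact intervals of positive length. On $I_\ell$ we have $\pi_\ell\le\pi_i\le R^{-i}$ and $\nu_\ell\le\nu_i\le R^{-i}$.
\item[(iii)] If two words differ within their first $i$ digits, then their intervals $I_i$ are arranged in lexicographic order and have distance at least $(10R)^{-2i}$.
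\end{description}
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:intervals}]
Part~(i) follows by induction, since $p+q$ and $p'+q'$ are at most $10R$. Inverting \eqref{eq:recursion} gives
\[
 \pi_i \ = \ p\pi_{i+1}+p'\nu_{i+1},\qquad \nu_i \ = \ q\pi_{i+1}+q'\nu_{i+1} .
\]
Hence $I_{i+1}\subset I_i$, and on $I_{i+1}$ we have $\pi_i\ge R\pi_{i+1}$ and $\nu_i\ge R\nu_{i+1}$. If $I_i$ has positive length, then $\nu_i/\pi_i$ increases strictly from $0$ to $\infty$ on it, and $I_{i+1}$ is the part where this ratio lies in $[q/p,q'/p']$. This proves~(ii), and it shows that the intervals in~(iii) are disjoint and ordered as claimed. By~(i), their endpoints are fractions with denominators at most $(10R)^i$, which gives the bound on the distance.
\end{proof}

By \eqref{eq:parameters} there are at least $T$ words. Round $\tau$ uses the $\tau$-th word in lexicographic order, and we write $I_{\tau,i}$ for its intervals.

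\paragraph{Numerical example.}
To illustrate one step, take $R=2$ and the digit $(3,2,7,5)$. Then $\nu_1=5\theta-2$, $\pi_1=5-12\theta$ and $I_1=[2/5,5/12]$. On this interval, five nodes with gain $1-\theta$ and seven nodes with gain $-\theta$ have the small total gain $\pi_1\in[0,1/5]$. Two nodes of the first kind and three of the second have total gain $-\nu_1\in[-1/12,0]$. The next step combines copies of these two groups in the same way.

\subsection{Construction of the network}

\paragraph{Trees.}
A positive or negative tree of rank $0$ is a single node of that sign. A tree of rank $i+1$ arises from a tree of rank $i$ with the same sign, by attaching to its root $6R$ new positive trees and $6R$ new negative trees of rank $i$. The roots of the new trees are children of the old root. We say that they have rank $i$, and we number those of either sign from $1$ to $6R$. Thus a node of rank $i$ has children of all ranks below $i$, and its subtree has $(12R+1)^i$ nodes.

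For each $v\in V$ take a tree of rank $\ell$ with the sign of $v$. Its root has rank $\ell$, and $j(v)$ is the index of this root. Nodes of equal rank have disjoint subtrees, so altogether
\begin{equation}
\label{eq:ranks}
 \#\{\text{tree nodes of rank }i\} \ \le \ \mu\,(13R)^{\ell-i}.
\end{equation}
Every tree node has size $1$. In all rounds, its count is $1$ if it is positive and $0$ if it is negative. Each positive child has an arc to its parent, and each negative child has an arc from its parent. The root of $v$ gets color $0$ if $v\in V^+$ and color $1$ if $v\in V^-$, and colors alternate along the trees.

In a given round, each node other than the roots $j(v)$ is \emph{on} or \emph{off}. Let it have rank $i$, and let $(p,q,p',q')$ be digit number $i+1$ of the current word. The node is on if its number does not exceed the following bound:
\[
 \begin{array}{l|cc}
 & \text{positive child} & \text{negative child}\\ \hline
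 \text{positive parent} & q'-1 & p'\\
 \text{negative parent} & q & p-1
 \end{array}
\]
This rule applies regardless of whether its ancestors are on.

\paragraph{Ports.}
A \emph{port} of $v$ is a node which is reached from its root in $\ell$ steps, through nodes of ranks $\ell-1,\ldots,0$ which all have the sign of $v$ and numbers at most $R-1$. These nodes are on in every round. Each vertex has $(R-1)^\ell\ge D$ ports. For each edge $ab$ of $H$ with $a\in V^+$, we add an arc from a port of $a$ to a port of $b$, using no port twice. All ports have depth $\ell$, so this arc joins different colors.

\paragraph{Controls.}
The \emph{label} of a non-root tree node consists of its rank, sign, number and color, and the sign of its parent. There are at most $48R\ell$ labels. For each label we add one \emph{control} node, which \emph{serves} all nodes with that label. It is on or off together with them.

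For each switch we add two further controls, which are off when that switch belongs to $Q_\tau$ and on otherwise. One serves the roots of all positive vertices which depend on the switch, and the other does the same for the negative vertices.

Every positive node has an arc to each control which serves it, and every negative node has an arc from each such control. A control inherits the rank of the nodes it serves and gets the opposite color. Controls which serve no node are omitted. A control is \emph{high} if it serves positive nodes and is on, or if it serves negative nodes and is off. Otherwise it is \emph{low}.

It remains to specify the sizes and counts of the controls. Let
\[
 \Gamma_i \ := \ \mu\,13^\ell R^{\ell-2i}\ \ge\ 1\quad(0\le i\le\ell),
 \qquad s \ := \ 4\mu\,1300^\ell R^{\ell+2}.
\]
Every control has size $s$. For a control $u$ of rank $i$, put $i':=\min(i+1,\ell)$, write $I_{\tau,i'}=[\theta^-,\theta^+]$, and set
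\[
 c_u(\tau) \ := \ \begin{cases}
 \lceil s\theta^++\Gamma_i\rceil & \text{if $u$ is high in round $\tau$},\\
 \lfloor s\theta^--\Gamma_i\rfloor & \text{if $u$ is low in round $\tau$}.
 \end{cases}
\]
Consequently, for all $\theta\in I_{\tau,\ell}$,
\begin{equation}
\label{eq:control}
 c_u(\tau)-\theta s\ge\Gamma_i\ \text{ if $u$ is high},\qquad
 c_u(\tau)-\theta s\le-\Gamma_i\ \text{ if $u$ is low}.
\end{equation}

We have to check \eqref{eq:counts}. Clearly $|c_u(\tau)|\le s+\Gamma_i+1\le2s$. If the words of rounds $\tau$ and $\tau+1$ agree in their first $i'$ digits, then $i'<\ell$. In that case $u$ belongs to a label, its state is unchanged, and $c_u(\tau+1)=c_u(\tau)$. Otherwise, part~(iii) of Lemma~\ref{lem:intervals} gives
\[
 c_u(\tau+1)-c_u(\tau) \ \ge \ s(10R)^{-2i'}-2\Gamma_i-2 \ \ge \ 4\Gamma_i-2\Gamma_i-2 \ \ge \ 0,
\]
because $(10R)^{2i'}\le100^\ell R^{2i+2}$. Thus a control can go from high to low although its count never decreases.

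A tree node has out-degree at most $\Delta:=6R\ell+K+2$. The number of tree nodes, and hence the out-degree of a control, is at most $\mu(13R)^\ell\le s$. So we have defined a network. By \eqref{eq:parameters}, its sample has size
\[
 n \ \le \ 2W(1+48R\ell+2K)\,s \ \le \ 2^{O(\ell)}K^2|V|D .
\]

\subsection{Verification}

\begin{proof}[\bf Proof of Theorem~\ref{thm:simulation}]
Fix a round $\tau$. On $I_{\tau,\ell}$, the ratio $\nu_\ell/(\pi_\ell+\nu_\ell)$ increases strictly from $0$ to $1$. Let $\theta_\tau$ be its inverse function, and define
\[
 \alpha_\tau(\beta) \ := \ \frac{W+\theta_\tau(\beta)}{2W},\qquad0\le\beta\le1 .
\]
These maps are linear fractional, and their ranges are disjoint by Lemma~\ref{lem:intervals}. Now fix $\beta\in(0,1)$, and evaluate all $\pi_i$ and $\nu_i$ at $\theta=\theta_\tau(\beta)$. We construct a set $S$ and a flow as in Lemma~\ref{lem:network}.

\smallskip\noindent
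\emph{Step 1: A flow on $H_\tau$.}
Let $C$ be the set of active vertices with $h^\tau_v>\beta$. The pair $(\pi_\ell,\nu_\ell)$ is a positive multiple of $(1-\beta,\beta)$. By Fact~3, the set $C$ maximizes $\pi_\ell|C\cap V^+|-\nu_\ell|C\cap V^-|$ among the lower sets of $H_\tau$.

Join a source to each active positive vertex with capacity $\pi_\ell$, and each active negative vertex to a sink with capacity $\nu_\ell$. Direct the edges of $H_\tau$ from $V^+$ to $V^-$, with infinite capacity. Then $C$ together with the source is the source side of a minimum cut. Let $(\psi_{ab})$ be a maximum flow. For active $a\in V^+$ and $b\in V^-$, the max-flow min-cut theorem gives
\begin{equation}
\label{eq:slackness}
\begin{aligned}
 &\textstyle\sum_b\psi_{ab}\le\pi_\ell, &&\text{with equality if }a\notin C,\\
 &\textstyle\sum_a\psi_{ab}\le\nu_\ell, &&\text{with equality if }b\in C,\\
 &\psi_{ab}=0 &&\text{if }a\notin C\text{ and }b\in C .
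\end{aligned}
\end{equation}

\smallskip\noindent
\emph{Step 2: A flow on the network.}
Start with flow zero. For each non-root tree node of rank $i$, select the arc joining it to its parent if the node is on, and the arc joining it to its control if it is off. Give this arc flow $\pi_i$ if the node is positive, and $\nu_i$ if it is negative. For the root of each inactive vertex, select an arc joining it to a control which is off, and give it flow $\pi_\ell$ or $\nu_\ell$ in the same way.

Consider a tree node $u$ of rank $i$. The term $c_u(\tau)-\theta s_u$ in its residual is $\pi_0$ if $u$ is positive, and $-\nu_0$ if $u$ is negative. By \eqref{eq:recursion}, its children of rank $k<i$ contribute
\[
 (q'-1)\pi_k-p'\nu_k=\pi_{k+1}-\pi_k
 \qquad\text{or}\qquad
 q\pi_k-(p-1)\nu_k=\nu_k-\nu_{k+1},
\]
respectively. These terms add up to $\pi_i$ or $-\nu_i$, which is cancelled by the arc selected for $u$, if there is one. Hence all tree nodes have residual zero, except that the roots of active vertices have residual $\pi_\ell$ or $-\nu_\ell$.

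Next, for each edge $ab$ of $H_\tau$, put flow $\psi_{ab}$ on the arc between the corresponding ports. Subtract $\psi_{ab}$ along the directed path from the first port to the root of $a$, and along the directed path from the root of $b$ to the second port. By \eqref{eq:slackness} and part~(ii) of Lemma~\ref{lem:intervals}, all flows stay in $[0,1]$. Only the residuals of the roots of active vertices change. They become
\begin{equation}
\label{eq:roots}
 \pi_\ell-\sum_b\psi_{ab}\quad\text{for }a\in V^+,\qquad
 -\nu_\ell+\sum_a\psi_{ab}\quad\text{for }b\in V^- .
\end{equation}

\smallskip\noindent
\emph{Step 3: The set $S$.}
A control belongs to $S$ if and only if it is high. The root of $v$ belongs to $S$ if and only if $h^\tau_v>\beta$. A non-root tree node which is on belongs to $S$ if and only if its parent does. One which is off belongs to $S$ if and only if it is negative. Note that the root of an inactive vertex also belongs to $S$ if and only if it is negative.

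We check (C1) for each type of arc.
\begin{itemize}
\item \emph{Arcs between child and parent.} If the child is on, both ends are on the same side of $S$. If it is off, the flow is zero. The arc then starts outside $S$ if the child is positive, and ends in $S$ if the child is negative.
\item \emph{Arcs at a control.} If the control is off, both ends are outside $S$ when it serves positive nodes, and both are in $S$ when it serves negative nodes. If it is on, the flow is zero, and the arc ends at a high control or starts at a low one.
\item \emph{Arcs between ports.} Each port is on the same side as its root. If both vertices are active, (C1) follows from \eqref{eq:slackness} and the fact that $C$ is a lower set. Otherwise the flow is zero, and the arc starts outside $S$ or ends in $S$.
\end{itemize}

For tree nodes, (C2) follows from Step~2, \eqref{eq:slackness} and \eqref{eq:roots}. By \eqref{eq:ranks}, the total flow at a control of rank $i$ is at most $\mu(13R)^{\ell-i}R^{-i}\le\Gamma_i$. So \eqref{eq:control} gives (C2) for the controls.

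\smallskip\noindent
\emph{Step 4: Conclusions.}
Lemma~\ref{lem:network} shows that for every $\beta\in(0,1)$,
\[
 \hat F_{j(v)}(\tau)\ge\alpha_\tau(\beta)\ \text{ if }h^\tau_v>\beta,\qquad
 \hat F_{j(v)}(\tau)\le\alpha_\tau(\beta)\ \text{ if }h^\tau_v\le\beta .
\]
Since $\alpha_\tau$ is continuous and increasing, this proves~(i).

The same inequalities hold for all nodes on the paths from the root of $v$ to its ports. Together with \eqref{eq:arc}, this connects $j(v)$ to $j(v')$ within their level set whenever $v,v'$ are neighbors with a common value $h^\tau_v\in(0,1)$. For a control, membership in $S$ does not depend on $\beta$, so its fitted value is not in the interior of $J_\tau$. Hence the pool $B$ in~(iii) contains no control, and it cannot connect different components of $H$. It also follows that $M_B(\bs z(y))$ is the same for $y=1,\ldots,T$. By Fact~1, the value of any pool equals its mean. This proves~(iii).

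The numbers $\theta_\tau(0),\theta_\tau(1/2),\theta_\tau(1)$ are the zeros of $\nu_\ell$, $\nu_\ell-\pi_\ell$ and $\pi_\ell$. They are distinct fractions with denominators at most $2(10R)^\ell$. Thus the differences in~(ii) are at least $1/\bigl(8W(10R)^{2\ell}\bigr)\ge2^{-O(\ell)}/(KD^2)$.

Finally, we can list the nodes and arcs, the first $T$ words with their functions \eqref{eq:recursion}, and the $T$ counts of each control in time $2^{O(\ell)}K^2|V|D$. The sets $Q_\tau$ affect only the counts, and these affect only the responses. This proves~(iv).
\end{proof}

\section{Application to isotonic distributional regression}
\label{sec:application}

In what follows, $\rho=D^{o(1)}$. A sample can be enlarged to any prescribed size by adding observations at a point which is incomparable with all others. This leaves the fit at the old points unchanged.

\begin{proof}[\bf Proof of Theorem~\ref{thm:size}]
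The upper bounds are Lemma~\ref{lem:size}. For the lower bounds, let $K=1$, $T=D^2$ and $\sigma(v)=\emptyset$ for all $v$.

For an integer $g$, let $H$ be the disjoint union of complete bipartite graphs with $p$ positive and $q$ negative vertices, one for each coprime pair $(p,q)\in\{1,\ldots,g\}^2$. Add isolated vertices so that $|V|=D=2g^3$. Each $\bs h^\tau$ takes $\Omega(g^2)$ different values $p/(p+q)\in(0,1)$. Since the intervals $J_\tau$ are disjoint, part~(i) of Theorem~\ref{thm:simulation} gives $\Omega(g^2T)=\Omega(D^{8/3})$ different values of the IDR, whereas $n\le D^{2+o(1)}$.

Next, let $H$ consist of $D$ disjoint edges, so that $h^\tau_v=1/2$ for all $v$ and $\tau$. By part~(iii) of Theorem~\ref{thm:simulation}, each round yields $D$ different pools, and none of them is counted in two rounds. This gives $D^3$ pools, again with $n\le D^{2+o(1)}$.
\end{proof}

The next proof ends with a counting argument from monotone circuit complexity, see \citet{Nechiporuk69} and \citet{Pippenger80}.

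\begin{proof}[\bf Proof of Theorem~\ref{thm:pooling}]
Let $H$ be a star with a negative center $b_*$ and $D$ positive leaves. Put $T=D^2$, $g=\lceil10\log D\rceil$ with the natural logarithm, $K=g^2$ and $\sigma(b_*)=\emptyset$. Each switch is included independently with probability $1/g$ in each $Q_\tau$ and in $\sigma(a)$ for each leaf $a$. Let $\Lambda_\tau$ be the set of active leaves in round $\tau$.

A leaf is active in a given round with probability $(1-1/K)^K\ge1/4$. Hence, with probability at least $1/7$,
\begin{equation}
\label{eq:dense}
 \sum_{\tau=1}^T|\Lambda_\tau| \ \ge \ DT/8 .
\end{equation}
Now fix $g$ leaves and $g$ rounds. With probability at least $(1-e^{-1})^2>0.39$, a given switch belongs both to one of these sets $\sigma(a)$ and to one of these sets $Q_\tau$. So the probability that all these leaves are active in all these rounds is at most $\exp(-0.39g^2)$. There are at most $(DT)^g\le\exp(0.3g^2)$ choices of leaves and rounds. For large $D$, we can therefore fix an outcome such that \eqref{eq:dense} holds and no $g$ rounds have $g$ active leaves in common.

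Apply Theorem~\ref{thm:simulation}, which gives $n\le D^{2+o(1)}$, and consider a pooling scheme which computes $\hat F_{j(b_*)}$. Call one of its sets \emph{heavy} if it contains $j(a)$ for at least $g$ leaves $a$, and \emph{light} otherwise. Singletons are light.

Let $|\Lambda_\tau|\ge g$. Then $\bs h^\tau$ equals $|\Lambda_\tau|/(|\Lambda_\tau|+1)$ on $\Lambda_\tau\cup\{b_*\}$ and $0$ on the other leaves. By parts~(i) and~(iii) of Theorem~\ref{thm:simulation}, the scheme includes a set $B_\tau$ which contains $j(a)$ exactly for the leaves $a\in\Lambda_\tau$. Tracing back its construction, we see that each such $j(a)$ lies in a light set which is one of the two parts of a heavy subset of $B_\tau$. Hence at least $|\Lambda_\tau|/(2g)$ of the unions produce heavy subsets of $B_\tau$. On the other hand, a heavy set is contained in $B_\tau$ for fewer than $g$ rounds. The number of unions is thus at least
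\[
 \frac1{2g^2}\sum_{\tau:\,|\Lambda_\tau|\ge g}|\Lambda_\tau|
 \ \ge \ \frac{T(D/8-g)}{2g^2} \ = \ D^{3-o(1)} . \qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:time}]
Let $\mathcal G$ be a simple graph on $\{1,\ldots,N\}$, and let $r$ be a fixed positive integer. In both parts, the switches are the vertices of $\mathcal G$, so $K=N$. There is one round for each $2r$-clique of $\mathcal G$, so $T\le N^{2r}$, and we may assume that $T\ge1$. The set $Q_\tau$ consists of the vertices which are not adjacent to every vertex of this clique. In particular, it contains the clique itself.

\smallskip
As to part~(a), let $k=4r$. Take a positive and a negative copy of $\{1,\ldots,N\}^r$, and let $\sigma(v)$ be the set of entries of the tuple $v$. Join a positive and a negative tuple if their entries form a $2r$-clique. Add a negative vertex $b_*$ with $\sigma(b_*)=\emptyset$, joined to all positive vertices. Then $\mathcal G$ has a $k$-clique if and only if some $H_\tau$ has an edge which avoids $b_*$. Theorem~\ref{thm:simulation} applies with $D=N^r+1$ and gives $n\le N^{2r+2+o(1)}$.

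The number of active positive vertices is $p_\tau=(N-|Q_\tau|)^r$. Rounds with $p_\tau=0$ can be ignored. For the others we claim that
\[
 h^\tau_{b_*}=\frac{p_\tau}{p_\tau+1}\qquad\text{if and only if every edge of $H_\tau$ contains $b_*$.}
\]
If every edge contains $b_*$, then the component of $b_*$ is a star, and the equality holds. Conversely, suppose that the equality holds. The level set of $b_*$ in $H_\tau$ has at most $p_\tau$ positive vertices and at least one negative vertex. By Fact~1, it must consist of $b_*$ and all active positive vertices. Every other active vertex $b$ then lies in a level set without positive vertices, so $h^\tau_b=0$. An edge $ab$ of $H_\tau$ would contradict $h^\tau_b\ge h^\tau_a>0$. This proves the claim.

By part~(i) of Theorem~\ref{thm:simulation}, it suffices to compute $\hat F_{j(b_*)}$ and to compare its value at each $\tau$ with $\alpha_\tau\bigl(p_\tau/(p_\tau+1)\bigr)$. The total time is at most
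\[
 N^{(2r+2)(2-\delta)+o(1)} \ = \ N^{(1-\delta/2)(k+4)+o(1)} .
\]

As to part~(b), choose
\[
 r:=\lceil5/\delta\rceil,\qquad t:=\lceil(2r+2)/\gamma\rceil-2r,\qquad k:=4r+t ,
\]
so that $2r+2\le\gamma(2r+t)\le2r+3$. Both vertex classes of $H$ are now copies of $\{1,\ldots,N\}^t\times\{1,\ldots,N\}^r$, and $\sigma(v)$ is again the set of entries of $v$. Join the positive vertex $(c,a)$ to the negative vertex $(c,b)$ if the entries of $c,a,b$ form a clique of size $t+2r$. Then $\mathcal G$ has a $k$-clique if and only if some $H_\tau$ has an edge.

Theorem~\ref{thm:simulation} with $D=N^r$ gives a sample of size at most $N^{2r+t+2+o(1)}$, which we enlarge to $n=N^{2r+t+3}$. Then
\[
 N^{2r+2} \ \le \ 1/\varepsilon \ = \ n^\gamma \ \le \ N^{2r+6} .
\]
If $H_\tau$ has no edge, then $\hat F_{j(v)}(\tau)\ge\alpha_\tau(1)$ for all active $v\in V^+$, and $\hat F_{j(v)}(\tau)\le\alpha_\tau(0)$ for all active $v\in V^-$. If $H_\tau$ has an edge between $v\in V^+$ and $v'\in V^-$, then $h^\tau_v\le h^\tau_{v'}$, so
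\[
 \hat F_{j(v)}(\tau)\le\alpha_\tau(1/2)\qquad\text{or}\qquad\hat F_{j(v')}(\tau)\ge\alpha_\tau(1/2).
\]
By part~(ii) of Theorem~\ref{thm:simulation}, the two cases are separated by at least $N^{-2r-1-o(1)}$, which exceeds $2\varepsilon$ for large $N$. Hence they can be distinguished with an $\varepsilon$-representation. Computing it takes time
\[
 O(n^{1-\delta}/\varepsilon) \ = \ O(N^{k+9-2r\delta}) \ = \ O(N^{k-1}).
\]
Building the sample takes time $O(N^{2r+t+3})$, and the $T|V|$ evaluations take time at most $N^{3r+t+o(1)}$. Both are $O(N^{k-1})$, since $r\ge5$.
\end{proof}

\paragraph{Samples without ties.}
The repeated covariates and responses in our samples are only a convenience. Replace the $w_j$ copies of $x_j$ by distinct points $x_j+\eta(1,1,1,1)$ with $0\le\eta<1/2$. In the sample of a network, all coordinates are multiples of $1/2$, and distinct comparable points differ in every coordinate. So the order relations between different $x_j$ are inherited by these chains. Lower the responses by less than one, such that they become distinct and decrease along each chain.

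At an integer threshold, the indicators now increase along each chain, whereas an antitonic vector decreases. Replacing such a vector by its average on each chain preserves feasibility, and by Chebyshev's sum inequality it does not increase the sum of squares. By uniqueness, the fit is constant on each chain and agrees with the original one. Hence all lower bounds also hold for samples without ties.

\paragraph{Open questions.}
The lower bounds extend to $\R^d$ for all $d\ge4$, by adding constant coordinates. They are worst-case statements and leave room for gains on typical data. Our embedding uses four coordinates, and we do not know the correct exponents for $d=2$ and $d=3$. We also do not know whether the exponent in Theorem~\ref{thm:pooling} is sharp, or whether algebraic techniques can compute the exact IDR in time $O(n^{2-\delta})$ in fixed dimension.

\end{document}
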